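# A Short Proof That the k-means Method Is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roughgarden and Wang showed that it is PSPACE-hard to compute the centers at which the k-means method stops, given the data points and the initial centers. We give a short proof of their theorem that needs only two clusters. As in their proof, the dimension grows with the instance. On a point set that is symmetric about the origin, the method can execute a simple rule for updating ±1 variables, specified by an ordered list of linear forms. We write down one such list that evaluates a quantified Boolean formula. The only result we import is the PSPACE-completeness of evaluating these formulas.

**Keywords and phrases** k-means, Lloyd's algorithm, PSPACE-hardness, threshold networks

## 1 Introduction

An input $(\mathcal X,\mathcal C)$ to the k-means method [10] consists of finitely many data points in $\mathbb Q^d$ and a list of $k$ initial centers. An iteration assigns every data point to its nearest center and then moves every center to the mean of the points assigned to it. The method stops when no center moves.

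Three results describe how long this can take and why.

1. The number of iterations can be superpolynomial, as shown by Arthur and Vassilvitskii [3], and even exponential in the plane, as shown by Vattani [16].
2. Under Gaussian perturbations of the data, the smoothed running time is polynomial [2].
3. Computing the final centers, by any algorithm, is PSPACE-hard. This is the theorem of Roughgarden and Wang [13].

The third result has counterparts for the simplex method [1, 4, 5]. It also has one for the Hartigan–Wong heuristic, a different clustering algorithm that moves one point at a time [11].

The proof in [13] is the only one we know of for the k-means method. It starts from an iterated circuit problem from [1] and realizes each gate by its own clusters, whose centers pass through prescribed regions. It then reruns the circuit using modified chains of the reset gadgets of [3], after altering the circuit so that these chains are used up evenly.

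Our proof uses two clusters in total, and all of its geometry is one inner product computation (Lemma 3). What remains is to check a five-row table and follow one step of a counter.

Several ingredients have precedents. On symmetric data, the method becomes the iteration $\mu\mapsto\frac1N\sum_u\operatorname{sign}\langle p_u,\mu\rangle\,p_u$, which Kwak [9] uses, up to scaling, for $L_1$ principal component analysis. This is a synchronous threshold (Hopfield) network whose weights form a Gram matrix. Symmetric threshold networks can run for exponentially many steps [7, 8], and Orponen [12] used a binary counter in such a network to simulate polynomial space. Our counter is in that tradition, but we do not invoke those results, since our weights must also be positive semidefinite. Separating scales so that a circuit computes in one direction is standard in local search reductions [14] and appears in [13], as does arranging the circuit in layers. Letting large-scale components reset small-scale ones is the idea behind [3].

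▶ **Theorem 1.** *Given a k-means input $(\mathcal X,\mathcal C)$, with the dimension part of the input, computing the final centers is PSPACE-hard. This holds even if $k=2$, no tie or empty cluster ever occurs, and we ask only for the sign of one specified coordinate of the first center.*

The decision problem in the theorem is also in PSPACE, since we can run the method while storing only the current centers and assignment. It is therefore PSPACE-complete.

## 2 Preliminaries

We write $+1$ for true and $-1$ for false, often shortened to $+$ and $-$. Our starting point is the problem of evaluating a quantified Boolean formula
$$\Phi=Q_1x_1\cdots Q_nx_n\ \varphi(x_1,\dots,x_n),$$
where each $Q_i$ is $\exists$ or $\forall$ and $\varphi$ is a Boolean formula. This problem is PSPACE-complete [15].

The textbook algorithm tries $x_i=-1$ first, and tries $x_i=+1$ only if the first attempt does not settle $Q_i$. We restate it as a walk on assignments. Let $q_i$ be the value that settles $Q_i$, namely $+1$ for $\exists$ and $-1$ for $\forall$. Call an index $i$ *open* at $x\in\{\pm1\}^n$ if $x_i=-1$ and $\varphi(x)\ne q_i$. If $x$ has an open index, let $i$ be the largest one and put
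$$\operatorname{next}(x)=(x_1,\dots,x_{i-1},+1,-1,\dots,-1).$$
The *walk* applies $\operatorname{next}$ as long as there is an open index.

▶ **Lemma 2.** *The walk from $(-1,\dots,-1)$ ends at an assignment $x^*$ for which $\varphi(x^*)$ is the truth value of $\Phi$.*

**Proof.** For $w\in\{\pm1\}^j$, let $\Phi_w$ be the truth value obtained by dropping the first $j$ quantifiers and fixing their variables to $w$. We claim that the walk from $(w,-1,\dots,-1)$ reaches an extension $x$ of $w$ that has no open index above $j$ and satisfies $\varphi(x)=\Phi_w$. The case $j=0$ is the lemma.

We use downward induction on $j$. For $j=n$, take $x=w$. For $j<n$, the claim for $(w,-1)$ brings the walk to an extension $x$ of $(w,-1)$ with no open index above $j+1$ and with $\varphi(x)=\Phi_{(w,-1)}$.

If this value is $q_{j+1}$, then it equals $\Phi_w$ and $j+1$ is not open, so we are done. Otherwise $\Phi_w=\Phi_{(w,+1)}$ and $\operatorname{next}(x)=(w,+1,-1,\dots,-1)$. The claim for $(w,+1)$ now supplies the required assignment. Index $j+1$ is not open there, because its bit is $+1$. ◀

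## 3 Reduction Sketch

This section gives the intuition. Section 4 does not depend on it.

**Reminder of Theorem 1** *Computing the final centers of the k-means method is PSPACE-hard, already for $k=2$.*

### Encoding Bits

Each bit is a pair of opposite data points, and its value records which of the two lies in the first cluster. Each coordinate of the first center is then a linear form in the bits, and we are free to choose these forms. If the coordinates have rapidly decreasing scales, every bit follows the first nonzero form that contains it. A Boolean gate costs one form.

### Running the Walk

We store $x_i$ in a register of three bits, which switch on one after another. While the second is on and the third is still off, all later registers are cleared. The net effect is to replace $x$ by $\operatorname{next}(x)$.

A circuit reads $x$ and selects the register to switch on. Its forms come after those of the registers, so it should be too weak to influence them. The key is that the leading form of a register is *exactly zero* while the register is off and is not being cleared. In that situation the first bit follows a form at the very end of the list, and that form can listen to the circuit.

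## 4 Formal Reduction Proof

### Encoding Linear Forms

Consider an ordered list of linear forms with integer coefficients,
$$L_r(s)=\sum_{u=1}^N A_{ru}s_u\qquad(r=1,\dots,d).$$
A *state* is a vector $s\in\{\pm1\}^N$. The *deciding form* of variable $u$ at $s$ is the first $L_r$ with $A_{ru}\ne0$ and $L_r(s)\neq0$. If every variable has a deciding form, a *step* takes $s$ to the state $s'$ given by
$$s'_u=\operatorname{sign}\big(A_{ru}L_r(s)\big),\qquad\text{where $L_r$ is the deciding form of $u$ at $s$.}$$

Let $K=1+\sum_{r,u}|A_{ru}|$, and define
$$p_u=\big(K^{d-r}A_{ru}\big)_{r=1}^d,\qquad \mu(s)=\frac1N\sum_{u=1}^N s_up_u=\frac1N\big(K^{d-r}L_r(s)\big)_{r=1}^d. \tag{1}$$

▶ **Lemma 3.** *Suppose that a step takes $s$ to $s'$. On the data points $\pm p_1,\dots,\pm p_N$, one iteration of the k-means method takes the centers $(\mu(s),-\mu(s))$ to $(\mu(s'),-\mu(s'))$, with no tie and no empty cluster.*

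**Proof.** By (1),
$$N\langle p_u,\mu(s)\rangle=\sum_{j=1}^d K^{2(d-j)}A_{ju}L_j(s).$$
Let $L_r$ be the deciding form of $u$. The terms with $j<r$ vanish, and the term with $j=r$ has absolute value at least $K^{2(d-r)}$. Since $\sum_j|A_{ju}|<K$ and $|L_j(s)|<K$ for all $j$, the remaining terms have total absolute value less than $K^{2(d-r-1)}\cdot K^2=K^{2(d-r)}$. Hence $\langle p_u,\mu(s)\rangle$ is nonzero and has sign $s'_u$.

A point $p$ is strictly closer to $\mu$ than to $-\mu$ exactly when $\langle p,\mu\rangle>0$. So the first cluster consists of the $N$ points $s'_up_u$, and the second consists of their negatives. Their means are $\mu(s')$ and $-\mu(s')$. ◀

### Encoding the Formula

From $\Phi$ we build, in polynomial time, a Boolean circuit with inputs $c_1,\dots,c_n$ and output gates $g_1,\dots,g_n,h$. On input $x$, it computes $h=\varphi(x)$, and it sets $g_i=+1$ exactly when $i$ is the largest open index at $x$.

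We use AND, OR, NOT and COPY gates. By inserting COPY gates we make the circuit *layered*: the inputs form layer $0$, each gate reads only the layer just before its own, and all outputs lie in the last layer $D\ge1$.

Our variables are:

- a variable $z$, which will always equal $+1$;
- a *register* $(a_i,b_i,c_i)$ for each $i=1,\dots,n$, whose third variable is the circuit input $c_i$;
- one variable for each gate.

For a gate $y$ with inputs $v,v'$ (or with the single input $v$), let $\ell_y$ be $v+v'-z$ for AND, $v+v'+z$ for OR, $-v$ for NOT, and $v$ for COPY. When $z=+1$, the value of $\ell_y$ is odd, and its sign is the result of applying the gate to its inputs. We also abbreviate
$$R_i=\sum_{j<i}(b_j-c_j).$$

The complete list of forms, from first to last, is:

1. the form $z$;
2. the forms $B_1,C_1,B_2,C_2,\dots,B_n,C_n$, where
$$B_i=a_i+b_i+2z-3R_i,\qquad C_i=2b_i+c_i-3R_i;$$
3. the form $G_y=y+2\ell_y$ for each gate $y$, in order of increasing layer;
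4. the forms $T_i=a_i+2g_i$ for $i=1,\dots,n$.

### Gates and Registers

| $R_i$ | $(a_i,b_i,c_i)$ | $B_i$ | $C_i$ | Register after the step |
|:-:|:-:|:-:|:-:|:-:|
| $0$ | $(-,-,-)$ | $0$ | $-3$ | $(g_i,-,-)$ |
| $0$ | $(+,-,-)$ | $2$ | $-3$ | $(+,+,-)$ |
| $0$ | $(+,+,-)$ | $4$ | $1$ | $(+,+,+)$ |
| $0$ | $(+,+,+)$ | $4$ | $3$ | $(+,+,+)$ |
| $2$ | any | $\le-2$ | $\le-3$ | $(-,-,-)$ |

**Table 1** Behavior of register $i$ when $z=+1$

▶ **Lemma 4.** *Suppose that $z=+1$ and that every register matches a row of Table 1. Then the step is defined. It keeps $z=+1$, sets each gate $y$ to $\operatorname{sign}(\ell_y)$, and updates the registers as in the table.*

**Proof.** The variable $z$ is decided by the first form. The first form containing a gate $y$ is $G_y$. Since $|2\ell_y|\ge2$, this form is nonzero and has the sign of $\ell_y$.

The only forms containing $a_i$ are $B_i$ and then $T_i$. The first two forms containing $b_i$ are $B_i$ and $C_i$. The first form containing $c_i$ is $C_i$. All five of these coefficients are positive, and the values of $B_i$ and $C_i$ in the table follow by substitution.

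In every row, $c_i$ therefore takes the sign of $C_i$. In every row but the first, $a_i$ and $b_i$ take the sign of $B_i$. In the first row $B_i=0$, so $b_i$ takes the sign of $C_i=-3$, and $a_i$ takes the sign of $T_i$, which is $g_i$. ◀

### Running the Walk

We say that the registers *hold* $x$ if $a_i=b_i=c_i=x_i$ for all $i$. Let $\rho(x)$ be the state in which $z=+1$, the registers hold $x$, and every gate has its value on input $x$.

▶ **Lemma 5.** *If $x$ has no open index, then a step takes $\rho(x)$ to itself. Otherwise, $D+3$ steps take $\rho(x)$ to $\rho(\operatorname{next}(x))$. All of these steps are defined.*

**Proof.** Every step below is an application of Lemma 4. In $\rho(x)$, every $R_j$ is $0$. If $x$ has no open index, then every $g_j$ is $-1$ and nothing changes.

Otherwise, let $i$ be the largest open index, let $x'=\operatorname{next}(x)$, and start from $\rho(x)$ at time $0$. Register $i$ is $(-,-,-)$, and $g_j=+1$ only for $j=i$. The first step changes register $i$ to $(+,-,-)$, and the second changes it to $(+,+,-)$. Nothing else changes in these two steps, because they begin with $c=x$ and with every $R_j$ equal to $0$.

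At time $2$ we still have $c=x$, but now $R_j=0$ for $j\le i$ and $R_j=2$ for $j>i$. The third step therefore sets register $i$ to $(+,+,+)$ and all later registers to $(-,-,-)$. It leaves the earlier registers and the gates unchanged. This is the case $t=0$ of the following claim.

> For $0\le t\le D$, at time $3+t$ the registers hold $x'$, layers $0,\dots,t$ have their values on input $x'$, and layers $t+1,\dots,D$ have their values on input $x$.

Assume the claim for some $t<D$. Every $R_j$ is $0$. The last layer still has its values on input $x$, so $g_j=+1$ only for $j=i$, and register $i$ is already $(+,+,+)$. Hence the next step changes no register. Each gate reads only the layer before its own, so after this step layers $0,\dots,t+1$ have their values on $x'$, and the later layers have their values on $x$. This proves the claim, and its case $t=D$ says that the state is $\rho(x')$. ◀

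### Reading the Output

**Proof of Theorem 1.** Given $\Phi$, construct the list above and let $s^0=\rho(-1,\dots,-1)$. With the notation of (1), the k-means input is
$$\mathcal X=\{\pm p_1,\dots,\pm p_N\},\qquad \mathcal C=\big(\mu(s^0),-\mu(s^0)\big).$$

The $2N$ data points are distinct. Indeed, the first nonzero coordinate of every $p_u$ is positive, and its position determines $u$, except that $a_i$ and $b_i$ share the position of $B_i$. Their two points differ in the position of $C_i$.

The input can be computed in polynomial time. We have $d=N$, which is polynomial in the size of $\Phi$, and $K=O(N^2)$. So every coordinate has $O(N\log N)$ bits. Finding $s^0$ takes one evaluation of the circuit.

By Lemmas 2 and 5, the steps from $s^0$ are all defined, and they reach $\rho(x^*)$ and stay there. By Lemma 3, if $s^t$ is the state after $t$ steps, then the centers after $t$ iterations are $(\mu(s^t),-\mu(s^t))$, and no tie or empty cluster occurs. Centers that are unchanged by one iteration are unchanged by all later ones, so the method stops with first center $\mu(\rho(x^*))$.

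By (1), the coordinate of this center that belongs to $G_h$ is a positive multiple of $h+2\ell_h$. At $\rho(x^*)$, its sign is $h=\varphi(x^*)$. By Lemma 2, this coordinate is positive if and only if $\Phi$ is true. ◀

## 5 Conclusions

Two clusters are enough for the k-means method to evaluate quantified Boolean formulas. The same follows for every fixed $k>2$: add $k-2$ distant data points, each with its own initial center, so that they never interact with the rest of the instance.

The proof does not settle the three questions raised by Roughgarden and Wang [13].

1. Is it PLS-hard to find some nondegenerate fixed point of the method? Our argument follows only one trajectory.
2. Does PSPACE-hardness hold in the plane? We use one dimension for each form.
3. Does it hold when the initial centers are chosen as in k-means++ [6]? Our reduction chooses them itself.
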